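# Dynamic relations at competing time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsampled linear stochastic model can often be lifted to several faster clocks. Georgiou and Lindquist proposed seeking dynamic relations at the fastest one, on the premise that it exposes the most. We ask whether it does, for models without direct feedthrough that are lifted on the same state space by principal matrix roots. The premise can fail completely: a model with $m(m+1)/2$ states may have a lifting with only $m$ noise sources, while its finest lifting needs one for every state. Up to a constant, nothing worse can happen: if one lifting has $m$ noise sources, then every finer one has $O(m^2)$, whatever the number of states. Both facts come from determining the largest order of a model with $m$ noise sources that can also run at $t$ times its period. This order is unbounded if one of $t,2t,\dots,mt$ is an integer, and otherwise equals $\sum_{j=1}^m\lceil jt\rceil$ up to an absolute factor. We also prove an uncertainty principle for the noise dimensions at two non-resonant periods.

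## I. Introduction

Consider a vector process that is generated by a few noise sources and recorded once every $q$ steps, with $q$ unknown. Its components obey exact dynamic relations, but between two records the noise spreads through the state space and hides them. Georgiou and Lindquist [1] showed how to recover the relations by *lifting* the recorded model to a faster clock. The lifting of index $q$ exists when a certain symmetric matrix is nonnegative, and the rank $m(q)$ of that matrix is the number of noise sources.

Several indices may pass this test. The rule in [1] is to select the lifting with the most relations, and this is identified there with the finest lifting. The identification is natural when one index divides the other, since subsampling cannot lower the noise dimension. It is much less clear why the liftings of indices $2$ and $3$, say, should be comparable at all.

The purpose of this paper is to compare them. For principal roots on a fixed state space, we show that
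$$m(r)\le c_0\,m(q)^2\qquad\text{for all liftings } q<r,$$
where $c_0$ is an absolute constant, and that the square cannot be improved. Thus the finest lifting is the most parsimonious one only up to squaring the noise dimension. The reason is arithmetic. Once a model with $m$ noise sources has more than a constant times $m^2$ states, its period can be shortened only by a fraction whose denominator is at most $m$.

The paper is organized as follows. Section II sets up the problem, and Section III encodes a pair of liftings in a determinant. Section IV derives the uncertainty principle. Section V gives the main result, Theorem 2, whose analytic part is proved in Section VI. Section VII applies it to the finest lifting, and Section VIII discusses earlier work and implications.

## II. Liftings and noise dimension

The recorded process has the real model
$$\xi_{k+1}=A\xi_k+Bv_k,\qquad \zeta_k=C\xi_k,\tag{1}$$
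with $n$ states and normalized white noise $v_k$. We assume that $(A,B)$ is reachable and that $A$ is stable with no eigenvalue in $(-\infty,0]$. Let $P>0$ solve $P=APA'+BB'$. All logarithms and roots of $A$ are principal.

Following [1, Theorem 3], a positive integer $q$ is a *lifting* if
$$P-A^{1/q}P(A^{1/q})'\ge0 .$$
The rank $m(q)$ of this matrix is its *noise dimension*. When the whole state is observed, the lifted process has exactly $n-m(q)$ dynamic relations.

It is convenient to let the period vary continuously. A *system of order $n$* is a pair $(L,P)$ of real $n\times n$ matrices, where $P>0$ and the eigenvalues of $L$ satisfy $\operatorname{Re}\lambda<0$ and $|\operatorname{Im}\lambda|<\pi$. We call a period $t>0$ *admissible* if
$$D(t):=P-e^{tL}Pe^{tL'}\ge0 .$$
With $L=\frac1q\log A$, the liftings $q$ and $r$ correspond to the periods $1$ and $t=q/r$. The identity
$$D(s+t)=D(s)+e^{sL}D(t)e^{sL'}\tag{2}$$
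shows that, for admissible $s$ and positive integers $j$,
$$D(js)\ge D(s),\qquad \operatorname{rank}D(js)\le j\operatorname{rank}D(s).\tag{3}$$

If $m(q)<n$ for some lifting $q$, then a finest lifting exists. Otherwise admissible periods would accumulate at $0$, giving $LP+PL'=-G_cG_c'$ for some $G_c$. Since $P>0$, the pair $(L,G_c)$ would be reachable, and $D(1)=\int_0^1e^{sL}G_cG_c'e^{sL'}ds$ would be nonsingular.

Our constructions use *diagonal systems*. Take distinct $x_1,\dots,x_n>0$ and nonzero real rows $g_1,\dots,g_n$ forming an $n\times m$ matrix $G$. With $z_k=e^{-x_k}$, set
$$L=-\operatorname{diag}(x_k),\qquad P=\left[\frac{g_kg_l'}{1-z_kz_l}\right].\tag{4}$$
Then $P>0$ by the Schur product theorem, and
$$D(s)=\left[g_kg_l'\,\frac{1-(z_kz_l)^s}{1-z_kz_l}\right],\qquad D(1)=GG'.\tag{5}$$

We also need a classical bound [2, Part III, No. 206.2]. Let a nonzero sum $\sum a_\gamma e^{\gamma x}$ have at most $M$ terms, with real exponents in an interval of length $\ell$. Then, counting multiplicities,
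$$\#\{\text{zeros with }|\operatorname{Im}x|\le\Omega\}\le M-1+\ell\,\Omega/\pi .\tag{6}$$
The case $\Omega=0$ is Descartes' bound.

## III. From two periods to one determinant

Suppose that $1$ and $t$ are admissible. Write $F=e^L$, $D(1)=GG'$ and $D(t)=\tilde G\tilde G'$, where $G$ and $\tilde G$ have full column ranks $m$ and $\tilde m$. We use the isometry argument of Agler and McCarthy [3, Theorem 3.1]. Computing $D(1+t)$ from (2) in both orders gives a real orthogonal matrix $U$ with
$$[\,e^{tL}G,\ \tilde G\,]=[\,G,\ F\tilde G\,]\,U,\qquad U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}.$$
Its transfer function
$$\Theta(z)=U_{11}+zU_{12}(I-zU_{22})^{-1}U_{21}=\sum_{l\ge0}\Theta_lz^l$$
is $m\times m$, has real coefficients, and satisfies $\|\Theta(z)\|\le1$ for $|z|<1$. The second block column gives $\tilde G=\sum_lF^lGU_{12}U_{22}^l$, and the first then becomes
$$e^{tL}G=\sum_{l\ge0}e^{lL}G\Theta_l .\tag{7}$$

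Define, for $\operatorname{Re}x>0$,
$$f(x)=\det\big(I-e^{tx}\Theta(e^{-x})\big)=\sum_{j=0}^m p_j(e^{-x})\,e^{jtx},\tag{8}$$
where the $p_j$ are analytic in the unit disc and $p_0=1$. We call $t$ *$m$-resonant* if one of $t,2t,\dots,mt$ is an integer. The exponents in the expansion of (8) are $jt-l$, with $0\le j\le m$ and $l\ge0$. If $t$ is not $m$-resonant, the constant term is $1$, and so $f\not\equiv0$.

**Lemma 1.** *If $f\not\equiv0$, every eigenvalue of $-L$ is a zero of $f$, of order at least its algebraic multiplicity.*

*Proof.* Put $W(x)=e^{-tx}I-\Theta(e^{-x})$, so that $f=e^{mtx}\det W$. By (7),
$$GW(x)=(e^{-tx}I-e^{tL})G-\sum_l(e^{-lx}I-e^{lL})G\Theta_l .$$
Each bracket is $xI+L$ times an entire function, and the series converges locally uniformly. Hence $(xI+L)^{-1}GW(x)$ is analytic in the right half-plane.

Let $x_0$ be an eigenvalue of $-L$. On germs of analytic $\mathbb C^m$-valued functions at $x_0$, consider the map
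$$h\mapsto \operatorname{Res}_{x_0}(xI+L)^{-1}Gh(x).$$
Since $P=\sum_lF^lGG'(F')^l>0$, the pair $(L,G)$ is reachable. Taking polynomials $h$, we see that the map is onto the generalized eigenspace. It annihilates all germs of the form $Wh$. By the local Smith form, their codimension is the order of $\det W$ at $x_0$. ∎

## IV. Can two liftings both have few noise sources?

Let $V=\operatorname{diag}(vI_m,zI_{\tilde m})$ and
$$\chi(z,v)=\det(I-VU)=\det(I-zU_{22})\det(I-v\Theta(z)).$$
This polynomial has at most $(m+1)(\tilde m+1)$ terms. Orthogonality of $U$ gives $\chi(z,v)=\pm z^{\tilde m}v^m\chi(1/z,1/v)$. Consequently the exponential sum $E(x)=\chi(e^{-x},e^{tx})$ has, along with the zeros supplied by Lemma 1, their negatives. This leads to the following uncertainty principle.

**Theorem 1.** *Let $1$ and $t$ be admissible for a system of order $n$, with ranks $m$ and $\tilde m$, and let $\Omega$ be the largest imaginary part of an eigenvalue of $L$. Unless $t=a/b$ with integers $1\le a\le\tilde m$ and $1\le b\le m$,*
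$$2n+1\le(m+1)(\tilde m+1)+\frac{\Omega}{\pi}(\tilde m+tm).\tag{9}$$
*Conversely, let $a,b$ be coprime positive integers and let $t\ne a/b$ be sufficiently close to $a/b$. Then there is such a system with $\Omega=0$, $m=b$, $\tilde m=a$, and the largest order that (9) permits, namely $n=\frac12(a+1)(b+1)-1$.*

*Proof.* Under the hypothesis on $t$, the constant term of $E$ is $1$. Its exponents lie in $[-\tilde m,tm]$, and it has at least $2n$ zeros with $|\operatorname{Im}x|\le\Omega$. Thus (9) follows from (6).

For the converse, let $U_0$ be the cyclic permutation matrix of order $a+b$ with ones in the positions $(k,k+1)$. Put $V=\operatorname{diag}(vI_b,zI_a)$ and $X=VU_0$. Then
$$\det(I-X)=1-z^av^b,\qquad \operatorname{adj}(I-X)=I+X+\dots+X^{a+b-1}.$$
At $U=U_0e^Y$, with $Y$ skew-symmetric, the first variation of $\chi$ is therefore $-\operatorname{tr}\big((X+\dots+X^{a+b})Y\big)$.

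An off-diagonal entry of $X+\dots+X^{a+b}$ is the product of the diagonal entries of $V$ along an arc of the cycle. The transposed entry is the product along the complementary arc. Elementary choices of $Y$ thus produce all the variations
$$z^lv^j-z^{a-l}v^{b-j},\qquad 0\le l\le a,\quad 0\le j\le b,\quad (l,j)\ne(0,0),(a,b).$$
Up to sign there are $n$ of them. At $t=a/b$, the corresponding variations of $E$ are $2\sinh\gamma x$, with $n$ distinct positive values $\gamma=|jt-l|$.

Fix distinct $x_1,\dots,x_n>0$. The matrix $[\sinh\gamma x_k]$ is nonsingular, since otherwise a sum of $2n$ exponentials would have $2n+1$ real zeros. Also $E\equiv0$ when $U=U_0$ and $t=a/b$. By the implicit function theorem, for every nearby $t$ there is an orthogonal $U$ with $E(x_k)=0$ for all $k$.

With $w_k=z_k^t$, this gives nonzero real rows $(g_k,h_k)$ such that $(w_kg_k,h_k)=(g_k,z_kh_k)U$. Necessarily $g_k\neq0$, as $|z_k|<1$. Taking inner products,
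$$(1-w_kw_l)\,g_kg_l'=(1-z_kz_l)\,h_kh_l' .$$
For the diagonal system (4), it follows that $D(t)=[h_kh_l']\ge0$. The two ranks are at most $b$ and $a$, and (9) forces equality in both. ∎

For two liftings $q$ and $r$ we have $\Omega<\pi/q$, so the last term of (9) is less than $m(r)/q+m(q)/r$. Apart from the excluded ratios, two liftings cannot both have noise dimension much below $\sqrt{2n}$.

## V. When is a second period possible?

Theorem 1 says nothing when $\tilde m$ is close to $n$. It leaves open that a parsimonious model has a finer lifting with no relations at all. We therefore drop every assumption on $\tilde m$ and define
$$N(m,t)=\sup\{\,n:\ \text{some system of order $n$ has $1$ and $t$ admissible and } \operatorname{rank}D(1)\le m\,\}.$$
Equivalently, $N(m,t)$ is the largest size of a real stable contraction $F$, with no eigenvalue in $(-\infty,0]$ and $\operatorname{rank}(I-FF')\le m$, whose principal power $F^t$ is again a contraction.

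**Theorem 2.** *If $t$ is $m$-resonant, then $N(m,t)=\infty$. Otherwise*
$$\sum_{j=1}^m\lceil jt\rceil\ \le\ N(m,t)\ \le\ c_0\sum_{j=1}^m\lceil jt\rceil,\tag{10}$$
*where $c_0\geq 1$ is an absolute constant. The lower bound is realized by a diagonal system with $D(t)>0$. For non-integer $t$, $N(1,t)=\lceil t\rceil$.*

The upper bound rests on the next lemma, proved in Section VI. Its estimate does not depend on the degree of $\Theta$ or on the distance from $t$ to a resonance.

**Lemma 2.** *Let $\Theta$ be an $m\times m$ analytic function with $\|\Theta\|\le1$ in the unit disc, let $t>0$, and suppose that $f$ in (8) is not identically zero. Then $f$ has at most $c(m+1)(mt+1)$ zeros, with multiplicity, in*
$$\Sigma=\{\operatorname{Re}x>0,\ |\operatorname{Im}x|<\pi\},$$
*where $c$ is an absolute constant.*

In counting zeros we may replace $\Theta(z)$ by $\rho\Theta(\rho z)$, let $\rho\uparrow1$, and use Hurwitz's theorem. We may thus assume that $\Theta$ is analytic, with norm less than $1$, near the closed disc. We call this the *strict case*.

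*Proof of Theorem 2.* Suppose that $t=a/b$ with $b\le m$. Take any diagonal system with $g_k=1$ and replace $L$ by $bL$. By (3), the periods $1$ and $t$ are admissible and $\operatorname{rank}D(1)\le b$. The order is arbitrary.

Now let $t$ be non-resonant, and put $S=\sum_{j=1}^m\lceil jt\rceil$. Since $S\ge m$ and $S\ge tm(m+1)/2$, we have $(m+1)(mt+1)\le4S$. Lemmas 1 and 2 give the upper bound.

For the lower bound, there are exactly $S$ pairs $(l,j)$ with $1\le j\le m$ and $0\le l<jt$. Their exponents $jt-l$ are positive and distinct. Choose distinct real $y_1,\dots,y_S$. By Descartes' bound there are real $\alpha_{lj}$ with
$$1+\sum\alpha_{lj}e^{(jt-l)y_k}=0,\qquad k=1,\dots,S.$$
For large $T$, set $x_k=y_k+T$, $w_k=z_k^t$ and $p_j(z)=\sum_l\alpha_{lj}e^{-(jt-l)T}z^l$. Then
$$w_k^m+\sum_{j=1}^mp_j(z_k)\,w_k^{m-j}=0,$$
and $p_j\to0$ uniformly on the disc as $T\to\infty$.

Let $\Theta$ have $\frac12$ on its subdiagonal, $-2^{j-1}p_j$ in position $(m-j+1,m)$, and zeros elsewhere. For large $T$, $\|\Theta\|\le\rho<1$ on the disc. The rows $g_k=(1,2w_k,\dots,(2w_k)^{m-1})$ satisfy $g_k\Theta(z_k)=w_kg_k$. For the system (4), positivity of the Pick matrix of $\Theta/\rho$ gives
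$$D(t)=\left[\frac{g_k\big(I-\Theta(z_k)\Theta(z_l)'\big)g_l'}{1-z_kz_l}\right]\ge(1-\rho^2)P>0.\tag{11}$$

Finally, let $m=1$ and pass to the strict case. Apply the argument principle to $0\le\operatorname{Re}x\le T$, $|\operatorname{Im}x|\le\pi$. On the left side, $\operatorname{Re}f>0$. Since $\Theta$ is real, on the horizontal sides $f$ lies on the lines $1+e^{\pm i\pi t}\mathbb R$, which meet the real axis only at $1$. So $f$ avoids $(-\infty,0]$ on these three sides, and together they contribute less than $2\pi$.

If $\Theta$ vanishes to order $k\geq0$ at the origin, the contribution of the right side tends to $2\pi\max(t-k,0)$. Hence $n\le t+1$, that is, $n\le\lceil t\rceil$. ∎

**Example 1.** Take the four-state system of [1, Example 2], but keep only the first noise column $(1,1,1,1)'$. The transition matrix is $e^{F_c/2}$, where $F_c$ is the companion matrix of $(s+1)(s+2)(s^2+s+1)$, and every fifth state is recorded. The system is still reachable, and the principal fifth root of $A$ is $e^{F_c/2}$. Thus $m(5)=1$.

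For $r\ne1,5$, the period $t=5/r$ is not an integer and $\lceil t\rceil\le3<4$. By Theorem 2, the only liftings are $1$ and $5$. A search that raises the index until the test first fails would stop at $2$ and find no relation.

## VI. Counting the zeros

We prove Lemma 2 in the strict case. The idea is to remove a zero-free factor so that $f$ reflects across the imaginary axis. Jensen's formula then counts the zeros near the axis, and a finite exponential sum accounts for the others.

Throughout, $c$ denotes absolute constants, and
$$\kappa=mt,\qquad R=\pi(m+1),\qquad K=(\kappa+1)R,\qquad\langle u\rangle=2+|u|/R .$$
We write $f(x)=\sum a_\gamma e^{\gamma x}$, where $\gamma=jt-l\le\kappa$ and $\sum|a_\gamma|<\infty$. For $\sigma\ge0$, let $\mu(\sigma)=\max_{|y|\le R}|f(\sigma+iy)|$.

*Step 1: vertical growth.* We first prove an estimate of Turán type,
$$|f(\sigma+iy)|\le(2e)^m(1+|y|/R)^m\mu(\sigma).\tag{12}$$
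By (8), $s_k=f(x+2\pi ik)$ is a combination of the sequences $\omega_j^k$, where $\omega_j=e^{2\pi ijt}$ and $0\le j\le m$. Interpolate $u^k$ at these nodes in Newton's form, with repetitions allowed. The $j$th divided difference has modulus at most $\binom kj$. The coefficients of the $j$th Newton polynomial have total modulus at most $2^j$. Hence, for $k\ge m$,
$$|s_k|\le(2ek/m)^m\max(|s_0|,\dots,|s_m|).$$
For $y>R$, write $y=y_0+2\pi k$ with $-R\le y_0<-R+2\pi$. Then $m\le k\le m(1+y/R)$ and $y_0+2\pi m<R$, which gives (12). The case $y<-R$ is symmetric.

*Step 2: reflection.* On the imaginary axis, $f=\prod_{j=1}^m(1-\lambda_j)$ with $|\lambda_j|<1$. So $f$ has a continuous argument there, of modulus less than $m\pi/2$. Let $g$ be analytic in the right half-plane, with $\operatorname{Im}g$ the Poisson integral of this argument. By Schwarz reflection,
$$\varphi=fe^{-g}$$
extends to an entire function with $|\varphi(-\bar x)|=|\varphi(x)|$.

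Since $e^{g/m}$ maps the right half-plane into itself, the Schwarz–Pick lemma gives
$$|\operatorname{Re}g(x)-\operatorname{Re}g(\sigma)|\le m\log\frac{|x+\sigma|^2}{\sigma\operatorname{Re}x}\qquad(\sigma>0).\tag{13}$$
In particular,
$$\big|e^{\pm(g(x)-g(\sigma))}\big|\le\langle x-\sigma\rangle^{3m}\qquad(\sigma\ge R,\ \operatorname{Re}x\ge\sigma/2).\tag{14}$$
For $\sigma\ge R$, put $M(\sigma)=\mu(\sigma)|e^{-g(\sigma)}|$. By (14), there is a point $x_\sigma\in\sigma+i[-R,R]$ with
$$|\varphi(x_\sigma)|\ge3^{-3m}M(\sigma).\tag{15}$$

*Step 3: a global bound.* We claim that, for $\sigma\ge R$ and all $x\in\mathbb C$,
$$|\varphi(x)|\le M(\sigma)\,\langle x-\sigma\rangle^{cm}\,e^{\kappa\max(|\operatorname{Re}x|-\sigma,\,0)} .\tag{16}$$
On the lines $x=\pm\sigma+iy$, (12) and (14) give $|\varphi|\le c^m|1+iy/R|^{4m}M(\sigma)$.

In the half-plane $\operatorname{Re}x\ge\sigma$, the function
$$\varphi(x)\,e^{-\kappa(x-\sigma)}\big(1+(x-\sigma)/R\big)^{-4m}$$
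is bounded, so Phragmén–Lindelöf gives (16) there. Symmetry covers $\operatorname{Re}x\le-\sigma$.

In the remaining strip, $\varphi$ grows at most polynomially. Indeed, $f$ is bounded for $0\le\operatorname{Re}x\le\sigma+1$ and the right side of (13) is locally integrable up to the axis, so we may average the subharmonic function $\log|\varphi|$ over unit discs. Now apply Phragmén–Lindelöf to $\varphi/Q^{4m}$, where
$$Q(x)=\frac{(R+\sigma-x)(R+\sigma+x)}{R(R+2\sigma)} .$$
This has no zeros in the strip, satisfies $|Q|\ge|1+iy/R|$ on its boundary, and obeys $|Q|\le\langle x-\sigma\rangle^2$. The claim follows.

*Step 4: a circle around each distant zero.* Let $x_0\in\Sigma$ be a zero with $\sigma=\operatorname{Re}x_0\ge6R$. We use the minimum modulus theorem [4, Ch. I, Theorem 11] in this form: if $h$ is entire and $h(0)=1$, then on some circle $|u|=\rho\in[2R,3R]$,
$$\log|h|\ge-c\log\max_{|u|\le6eR}|h| .$$
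Apply it to $h(u)=\varphi(x_\sigma+u)/\varphi(x_\sigma)$. By (14)–(16), we obtain a circle on which $|f|\ge e^{-cK}\mu(\sigma)$. This circle encloses $x_0$ and lies in $\operatorname{Re}x\ge\sigma-3R$, $|\operatorname{Im}x|\le4R$.

Next, (16) at $x=x_R$, together with (15) at $R$ and (13), gives $\mu(R)\le(\sigma/R)^{cm}\mu(\sigma)$. On the circle, therefore,
$$|f|\ge e^{-cK}(\sigma/R)^{-cm}\mu(R).\tag{17}$$

*Step 5: truncation.* Let
$$\hat f(s)=\sum_\gamma\frac{a_\gamma e^{\gamma R}}{s-\gamma}.$$
For $\operatorname{Im}s\ge1$ we have $i\hat f(s)=\int_0^\infty f(R-iy)e^{isy}\,dy$, and there is a similar formula for $\operatorname{Im}s\le-1$. Since $m/R<1/2$, (12) gives $|\hat f(s)|\le e^{cm}\mu(R)$ on $|\operatorname{Im}s|=1$.

Put $\Pi(s)=\prod_{j=0}^m\sin\pi(s-jt)$. The product $\Pi\hat f$ is analytic and bounded in $|\operatorname{Im}s|\le1$, and so it is at most $e^{cm}\mu(R)$ in modulus there. Because $\log|2\sin\pi s|$ has mean zero, some $d\in[\kappa+1,\kappa+2]$ satisfies $|\Pi(-d)|\ge2^{-m-1}$. Moreover $|\Pi(-d+iy)|\ge|\Pi(-d)|$.

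Consequently $|\hat f|\le e^{cm}\mu(R)$ on the boundary $\Gamma$ of the half-strip $\operatorname{Re}s\le-d$, $|\operatorname{Im}s|\le1$. For $\operatorname{Re}x>R$, the tail of $f$ is
$$\tau(x):=\sum_{\gamma<-d}a_\gamma e^{\gamma x}=\frac1{2\pi i}\int_\Gamma\hat f(s)\,e^{s(x-R)}\,ds .$$
On the circle of Step 4, $\operatorname{Re}x-R\ge\sigma/3$ and $|\operatorname{Im}x|\le4R$. Hence
$$|\tau|\le e^{cm}\,e^{-K\sigma/(3R)}\mu(R).\tag{18}$$

*Step 6: the count.* Since $m\le K$, (17) and (18) give an absolute constant $\Lambda\ge6$ such that $|\tau|<|f|$ on the circle whenever $\sigma\ge\Lambda R$.

Take any finite set of zeros in $\Sigma$ with real part at least $\Lambda R$, and form the union of their discs. By Rouché's theorem, $f$ and $f-\tau$ have equally many zeros in this union. But $f-\tau$ is a nonzero sum of at most $(m+1)(2\kappa+3)$ exponentials, with exponents in $[-d,\kappa]$. By (6) with $\Omega=4R$, it has at most $cK$ zeros there.

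All other zeros in $\Sigma$ lie within $(\Lambda+2)R$ of $x_R$. On the disc of twice that radius, (15) and (16) give $|\varphi|\le e^{cK}|\varphi(x_R)|$. By Jensen's formula there are at most $cK$ of these as well. ∎

## VII. Is the finest lifting the most parsimonious?

We now return to model (1). A finer lifting corresponds to a period $t<1$, for which $\lceil jt\rceil\le j$. Theorem 2 then answers the question of the introduction.

**Theorem 3.** *Consider models (1) under the assumptions of Section II.*

*i) If $q<r$ are liftings and $m=m(q)$, then $m(r)\le c_0m^2$. If moreover $n>c_0\,m(m+1)/2$, then $q/r=a/b$ with integers $1\le a<b\le m$, and $m(r)\le m(m-1)$.*

*ii) For all integers $q\ge m\ge2$, there is a model with $n=m(m+1)/2$ states and $BB'>0$ for which $q$ is a lifting with $m(q)\le m$, while the finest lifting has noise dimension $n$.*

*Proof.* i) Let $t=q/r$. If $t$ is not $m$-resonant, (10) gives $m(r)\le n\le c_0m(m+1)/2$. Otherwise $t=a/b$ with $a<b\le m$. By (3), $D(t)\le D(bt)=D(a)$, and this has rank at most $am\le m(m-1)$.

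ii) The period $t=q/(q+1)$ is not $m$-resonant, and $\lceil jt\rceil=j$ for $j\le m$. Theorem 2 supplies a diagonal system of order $n$ with $D(t)>0$.

We claim that, for each $s\in(0,1)$, $\det D(s)$ is a nonzero polynomial in the entries of $G$. To see this, take every $g_k=(1,0,\dots,0)$ in (5), and let $(\beta_l)$ be a null vector. Then
$$\prod_l(1-zz_l)\cdot\sum_l\beta_l\frac{1-(zz_l)^s}{1-zz_l}=\alpha(z)-z^s\tilde\alpha(z),$$
where $\alpha$ and $\tilde\alpha$ are polynomials of degree less than $n$. This expression has at most $2n$ terms and vanishes at the $2n$ points $z_k^{\pm1}$. By Descartes' bound, $\alpha=0$. Since $\alpha(z)/\prod_l(1-zz_l)=\sum_l\beta_l/(1-zz_l)$, all $\beta_l$ vanish, and the claim follows.

We can therefore perturb $G$ so that $D(t)$ stays positive definite and $D(q/r)$ is nonsingular for every integer $r>q$. Put $A=e^{qL}$ and $BB'=D(q)\ge D(t)>0$. Both $q$ and $q+1$ are liftings. Since $m(q)\le m<n$, a finest lifting exists. Its index exceeds $q$, so its noise dimension is $n$. ∎

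**Example 2.** Let $(u_1,u_2,u_3)=(0.1,\,0.15,\,0.3)$, $z_k=u_k^3$ and $g_k=(\tfrac34,u_k^2)$. Define $P$ by (4), and put $A=\operatorname{diag}(u_k^6)$, $BB'=P-APA'$ and $C=I$. Then $2$ is a lifting with $m(2)=2$, and it exposes one dynamic relation. The function
$$\Theta(z)=\begin{pmatrix}0&\frac23z+0.0003\\[2pt] \frac34&-\frac1{16}\end{pmatrix}$$
has norm at most $13/16$ on the disc and satisfies $g_k\Theta(z_k)=u_k^2g_k$. By (11), $3$ is a lifting with $m(3)=3$.

There is no finer lifting. The principal minor of $D(s)$ on the indices $1,3$ is nonnegative only if
$$1-\delta(s)^2\ge(1-\delta(1)^2)\cos^2\theta,\qquad \delta(s)=\frac{z_3^s-z_1^s}{1-z_1^sz_3^s},$$
where $\theta$ is the angle between $g_1$ and $g_3$. The right side exceeds $0.988$. The left side increases with $s$ and is below $0.983$ at $s=1/2$, which excludes every index $r\ge4$. So the liftings are exactly $1,2,3$, and only the middle one shows the relation.

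## VIII. Concluding remarks

The ambiguity caused by slow sampling has mostly been studied at a known rate, as a choice among logarithms or roots. See Hansen and Sargent [5] and, recently, Mlikota [6]. The work that followed [1] examined feedback, causality and stability of the relations in a given low-rank model [7], [8]. We know of no earlier comparison of the noise dimensions at two rates, neither of which is a multiple of the other.

The closest mathematical precedents lie elsewhere. The curve $\chi=0$ is, after inverting $v$, the variety that Agler and McCarthy [3] attach to commuting contractions. Here we count its intersections with the graph of $z^t$. The jump of $N(1,t)$ at the integers recalls the critical exponent of FitzGerald and Horn [9]. The use of Descartes' bound for divided differences of powers appears in Bhatia, Friedland and Jain [10].

Accuracy barriers for stable advection schemes also limit how well $z^t$ can be matched. They concern the order of contact at $z=1$, and they are expressed through lattice counts like that in (10). See Iserles and Strang [11] for two time levels and Jeltsch, Renaut and Smit [12] for three. Lemma 2 instead counts all intersections in $\Sigma$, with no limit on the degree of $\Theta$.

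We have not determined the best constant in (10) for $m\ge2$. The restriction to principal roots cannot be dropped from Theorem 3(i). For $A=\alpha I$ with $0<\alpha<1$ and $P=I$, every principal lifting has noise dimension $n$. Yet a cyclic shift with weights $1,\dots,1,\alpha$ is an $n$th root of $A$ with noise dimension one.

For identification by principal roots, the results suggest the following guidelines:

a) Do not stop at the first index that fails the positivity test, since the liftings need not form an interval.

b) Compare the noise dimensions of all liftings, since the finest one may show no relation when another shows many.

c) Once a lifting $q$ with $m$ noise sources is found and $n>c_0m(m+1)/2$, only the indices $qb/a$ with $a<b\le m$ remain as candidates for a finer one.
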